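# EMPIRICAL DISCREPANCIES AND CHAINS OF COUPLINGS

Claude

*Autonomous unpublished manuscript*

Suppose that the random vectors $X_1,\dots,X_n$, of any dimensions, have a joint density $e^{-V}$ with $aI\le\nabla^2V\le bI$ and $a>0$. For every countable class of functions, the suprema of the centered empirical process and of its symmetrization are shown to agree in mean to within a factor $16(b/a)^{1/2}$, and this order is best possible. Dimension-free factors are also obtained for nonconvex $V$ with bounded Hessian and bounded covariance under Gaussian tilts, and for Ising ferromagnets with bounded susceptibility. For stationary sequences built from such systems with uniform constants, Steele's three time constants of a countable class vanish together, and countable Vapnik–Chervonenkis classes converge at the rate $n^{-1/2}$. This includes the rows of the Ising model above the critical temperature, which are not absolutely regular. The proof joins a random vector to an independent copy by a short chain of prescribed couplings.

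*Key words and phrases.* Empirical distribution, symmetrization, combinatorial entropy, log-concave measure, Ising model, coupling.

**1. Introduction.** Symmetrization converts a question about an empirical distribution into a question about the combinatorics of a sample. Its usual proof exchanges observations with independent copies, and so appears to need independence, or an approximation to independence in total variation. The object of this paper is to prove it, in both directions, for dependent observations which need not admit any such approximation.

To fix the notation, let $X_1,X_2,\dots$ take values in a Polish space and have common distribution $F$, and let $S$ be a countable class of Borel sets. Put

$$D_n=\sup_{A\in S}\Big|\sum_{t=1}^n1_A(X_t)-nF(A)\Big|.\tag{1.1}$$

Let $\Delta_n$ be the number of subsets of $\{X_1,\dots,X_n\}$ cut out by $S$, and let $k_n$ be the size of the largest subset shattered by $S$. Steele [20] proved that for every stationary ergodic sequence the quantities $D_n/n$, $(\log\Delta_n)/n$ and $k_n/n$ converge, almost surely and in mean, to constants. We call these $D_*$, $V_*$ and $K_*$. For *independent* sequences he deduced from the theorem of Vapnik and Chervonenkis [24] that the three constants vanish together.

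This last conclusion does not extend to all ergodic sequences (Nobel [17]). Adams and Nobel [1] showed that $D_*=0$ for every ergodic sequence when $S$ has finite Vapnik–Chervonenkis (VC) dimension, and van Handel [23] characterized the classes with this property, but no rate is possible in that generality. For absolutely regular ($\beta$-mixing) sequences there are the results of Nobel and Dembo [18] and Yu [25]. Dagan, Daskalakis, Dikkala and Jayanti [7] bounded the discrepancy by a Gaussian complexity under a strengthened form of Dobrushin's condition, and Dobrushin's condition itself is treated in [26]. Both absolute regularity and Dobrushin's condition control the dependence in total variation. Such control is easily lost when each observation has many coordinates, since weak correlations in many coordinates can make a joint law singular with respect to the product of its marginals.

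Our main result is Theorem 5.1. Together with Theorem 2.2, it shows that if $(X_1,\dots,X_n)$ has density $e^{-V}$ with $aI\le\nabla^2V\le bI$ and $a>0$, then for every countable class of integrable functions and every choice of signs $\varepsilon_t$,

$$E\sup_f\Big|\sum_{t}\big(f(X_t)-Ef(X_t)\big)\Big|\le16\Big(\frac ba\Big)^{1/2}E\sup_f\Big|\sum_t\varepsilon_tf(X_t)\Big|.\tag{1.2}$$

For centered functions the two sides may also be interchanged. No regularity of the functions and no decay of correlations is assumed, and the constant depends neither on $n$ nor on the dimension.

The proof rests on an exact coupling. If two blocks $x,y$ are suitably dependent, we construct a chain $x_0,y_1,x_2,\dots,x_k$ in which each pair of neighbors has the given joint law, while $x_0$ and $x_k$ are independent. For Gaussian laws such chains come from rotations, as in the inequality of Maurey and Pisier [19]. In general there is no rotation, and we obtain the chain as the equilibrium state of a diffusion.

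Sections 2 and 3 introduce a constant which governs symmetrization and show that Steele's equivalence holds whenever it is finite. The chain is built in Section 4 and applied to log-concave laws in Section 5. The sixth section replaces convexity by a covariance condition. The last section treats lattice fields, and in particular the Ising model in its whole high temperature phase.

**2. The splitting constant.** Let $X=(X_t)_{t\in T}$ be a countable family of random elements of Polish spaces, and write $X_I=(X_t)_{t\in I}$. For a random vector $\Phi$ in a normed space put $\|\Phi\|_p=(E\|\Phi\|^p)^{1/p}$. The *splitting constant* $M(X)$ is the least $M\in[2,\infty]$ such that

$$\|\Phi-E\Phi\|_p\le M\|\Phi-\Psi\|_p\tag{2.1}$$

whenever $1\le p<\infty$, the sets $I,J\subset T$ are disjoint, and $\Phi,\Psi\in L^p$ are functions of $X_I$ and $X_J$, respectively, with values in a finite-dimensional normed space. We also write $M(\mu)$ if $X$ has law $\mu$.

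If $\Phi$ and $\Psi$ are independent and $\Phi'$ is a copy of $\Phi$ independent of both, then

$$\|\Phi-E\Phi\|_p\le\|\Phi-\Phi'\|_p\le2\|\Phi-\Psi\|_p.$$

So $M=2$ for independent families, and empty $I$ or $J$ can always be ignored.

For real $\Phi,\Psi$ and $p=2$, (2.1) is a spectral gap for a two-block Gibbs sampler; for such estimates under log-concavity see Ascolani, Lavenant and Zanella [3]. The requirement that the norm be arbitrary is much stronger. Let $(x,y)$ be a random edge of a bipartite expander of fixed degree on $N$ vertices, and let $\Phi,\Psi$ list the distances from $x$ and from $y$ to all vertices. In the supremum norm $\|\Phi-\Psi\|=1$, while $\|\Phi-E\Phi\|_1$ has order $\log N$ (compare [16]). Thus a spectral gap does not bound $M$.

LEMMA 2.1. (i) *In the definition of $M(X)$ it suffices to consider finite $I,J$ and bounded continuous functions.*

(ii) *If $X'_s$ is a measurable function of $X_{T_s}$, where the sets $T_s$ are disjoint, then $M(X')\le M(X)$.*

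(iii) *If the finite-dimensional distributions of $X^{(m)}$ converge weakly to those of $X$, then $M(X)\le\liminf M(X^{(m)})$.*

PROOF. Bounded continuous functions of finitely many coordinates are dense in $L^p$, which gives (i). Part (ii) is immediate. For the functions in (i), both norms in (2.1) converge under weak convergence, which gives (iii). ∎

THEOREM 2.2. *Let $M=M(X_1,\dots,X_n)<\infty$, let $1\le p<\infty$, and let $\mathscr F$ be a countable class of functions with $f(X_t)\in L^p$ for all $t$. Write $\bar f_t=f(X_t)-Ef(X_t)$. For every choice of signs $\varepsilon_t$,*

$$\Big\|\sup_{f\in\mathscr F}\Big|\sum_t\bar f_t\Big|\Big\|_p\le2M\Big\|\sup_{f\in\mathscr F}\Big|\sum_t\varepsilon_tf(X_t)\Big|\Big\|_p,\tag{2.2}$$

$$\Big\|\sup_{f\in\mathscr F}\Big|\sum_t\varepsilon_t\bar f_t\Big|\Big\|_p\le2M\Big\|\sup_{f\in\mathscr F}\Big|\sum_t\bar f_t\Big|\Big\|_p.\tag{2.3}$$

PROOF. By monotone convergence we may take $\mathscr F$ finite, and we give $R^{\mathscr F}$ the supremum norm. Let $\Phi$ and $\Psi$ be the sums of the vectors $(f(X_t))_{f\in\mathscr F}$ over $\{t:\varepsilon_t=1\}$ and $\{t:\varepsilon_t=-1\}$. By (2.1), both $\|\Phi-E\Phi\|_p$ and $\|\Psi-E\Psi\|_p$ are at most $M\|\Phi-\Psi\|_p$. Adding gives (2.2). The same argument applied to the vectors $(\varepsilon_t\bar f_t)_f$ gives (2.3). Since $f$ was allowed no interaction between different indices in this argument, the $X_t$ may also take values in different spaces. ∎

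**3. The three time constants.** We use the following consequence of Dudley's entropy bounds ([9]; see [22], Corollary 2.2.8 and Theorem 2.6.4). If a set of vectors $z\in\{0,1\}^n$ has VC dimension $v$ and the $\varepsilon_t$ are independent fair signs, then

$$E\sup_z\Big|\sum_t\varepsilon_tz_t\Big|\le c\,(n(v+1))^{1/2}.\tag{3.1}$$

Here and below $c$ denotes an absolute constant, not always the same.

THEOREM 3.1. *If the $X_t$ have common distribution $F$ and $M=M(X)<\infty$, then for every countable class $S$,*

$$\frac{Ek_n-2n^{1/2}}{4M}\le ED_n\le cM\,E\big(n(k_n+1)\big)^{1/2}.\tag{3.2}$$

*If in addition the sequence is stationary, then it is ergodic and*

$$K_*/(4M)\le D_*\le cMK_*^{1/2}.\tag{3.3}$$

*In that case, if one of $D_*,V_*,K_*$ is zero, all three are zero.*

PROOF. Let $R_n=E\sup_A|\sum_t\varepsilon_t1_A(X_t)|$, with fair signs independent of $X$. The vectors $(1_A(X_t))_{t\le n}$ have VC dimension $k_n$, so (2.2) and (3.1) give the upper bound in (3.2).

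For the lower bound, fix the sample and $k_n$ indices whose points are shattered. Averaging first over the other signs, and then choosing $A$ to contain exactly those of the $k_n$ points which carry a plus sign, we find $R_n\ge Ek_n/2$. Centering changes $R_n$ by at most $E|\sum\varepsilon_t|\le n^{1/2}$. Now (2.3) applies.

Suppose the sequence is stationary and $G$ is an invariant event. Choose $\Phi=\varphi(X_1,\dots,X_n)$ within $\delta$ of $1_G$ in $L^1$. By invariance $\Psi=\varphi(X_{n+1},\dots,X_{2n})$ is also within $\delta$ of $1_G$. Hence $\|\Phi-E\Phi\|_1\le2M\delta$, and letting $\delta\to0$ shows that $P(G)$ is $0$ or $1$.

The three limits therefore exist by [20, Theorem 4.2], which applies to Polish spaces through a Borel embedding in the line. Then (3.3) follows from (3.2). Finally, $V_*=0$ if and only if $K_*=0$ by [20, Lemma 4.3], a consequence of Sauer's lemma which does not use independence. ∎

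COROLLARY 3.2. *Let the $X_t$ have common distribution $F$ and $M=M(X)<\infty$, and let $S$ be countable with VC dimension $v<\infty$. Then $ED_n\le cM(n(v+1))^{1/2}$. Moreover, the processes $n^{-1/2}\sum_{t\le n}(1_A(X_t)-F(A))$ are asymptotically equicontinuous for the distance $F(A\triangle B)$. They therefore converge in law in $\ell^\infty(S)$ whenever their finite-dimensional distributions converge.*

PROOF. The first assertion follows from $k_n\le v$. For the second, let $\mathscr F_\delta$ consist of the differences $1_A-1_B$ with $F(A\triangle B)\le\delta$, and put $s_n^2=\sup_{\mathscr F_\delta}n^{-1}\sum_tf(X_t)^2$. By (2.2) and the entropy bounds just cited,

$$n^{-1/2}E\sup_{\mathscr F_\delta}\Big|\sum_t\bar f_t\Big|\le cM\,E\int_0^{s_n}\big((v+1)\log(e/u)\big)^{1/2}du.$$

The sets $A\triangle B$ form a VC class, so the first assertion gives $E(s_n^2-\delta)^+\to0$. Let $n\to\infty$ and then $\delta\to0$. The last assertion follows because a VC class is totally bounded in $L^1(F)$. ∎

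**4. Chains of couplings.** Two-dimensional marginals can always be prescribed along a path, by successive conditioning. The difficulty in the next theorem is that independence of the endpoints closes the path into a cycle. Marginal problems with cycles need not be solvable; see [13] for existence results under bounds on densities. The condition below concerns only second derivatives.

THEOREM 4.1. *Let $\mu$ be a probability measure on $R^d\times R^{d'}$ with density $e^{-U(x,y)}$, where $U$ is $C^2$ with bounded Hessian. Suppose that for some $\alpha,\beta>0$ and $r<1$,*

$$U_{xx}\ge\alpha I,\qquad U_{yy}\ge\beta I,\qquad\|U_{xy}\|\le r(\alpha\beta)^{1/2}.\tag{4.1}$$

*Let $k\ge2$ be an even integer with $\cos(\pi/2k)>r$. Then there are random vectors $w_0,\dots,w_k$ such that $(w_{j-1},w_j)$ has law $\mu$ for odd $j$, $(w_j,w_{j-1})$ has law $\mu$ for even $j$, and $w_0,w_k$ are independent.*

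Matrix norms are operator norms. We need one classical fact.

PROPOSITION 4.2. *Let $Lf=\operatorname{tr}(\Gamma\nabla^2f)+\ell\cdot\nabla f$ on $R^N$. Suppose that $\Gamma$ is symmetric, bounded, continuous and uniformly positive definite, and that $\ell$ is Lipschitz with $\ell(w)\cdot w\le c_1-c_2|w|^2$ for some $c_2>0$. Then exactly one probability measure $\rho$ satisfies $\int Lf\,d\rho=0$ for all $f\in C_c^\infty$.*

Indeed, the martingale problem for $L$ is well posed, and its semigroup is strong Feller and charges every nonempty open set (Stroock and Varadhan [21]). Hence there is at most one invariant probability, and the Lyapunov function $|w|^2$ provides one. By Echeverría's theorem [12, Theorem 4.9.17], the invariant probabilities are exactly the solutions of the stated equation.

Rescaling $x$ and $y$, we assume for the proof of Theorem 4.1 that $\alpha=\beta=1$. Then $\nabla^2U\ge(1-r)I$. Let $e^{-U_1(x)}$ and $e^{-U_2(y)}$ be the marginal densities. Differentiation under the integral gives

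$$\nabla U_1=E(\nabla_xU\mid x),\qquad\nabla^2U_1=E(U_{xx}\mid x)-\operatorname{Cov}(\nabla_xU\mid x).$$

So $\nabla^2U_1$ is bounded above, and by Prékopa's theorem $\nabla^2U_1\ge(1-r)I$. The same holds for $U_2$.

The first step is to run the Langevin diffusions of the two *marginals*, and to correlate their noises so that the joint equilibrium is exactly $\mu$.

LEMMA 4.3. *There is a continuous $d\times d'$ matrix function $C(x,y)$ with $\|C\|\le r$ such that the operator*

$$Lf=\Delta_xf-\nabla U_1\cdot\nabla_xf+\Delta_yf-\nabla U_2\cdot\nabla_yf+2\sum_{i,l}C_{il}\,\partial_{x_i}\partial_{y_l}f\tag{4.2}$$

*satisfies $\int Lf\,d\mu=0$ for all $f\in C_c^\infty$.*

PROOF. Fix $x$, and let $\nu_x$ be the conditional law of $y$. It is the reversible measure of the diffusion

$$dY_s=-\nabla_yU(x,Y_s)\,ds+\sqrt2\,dB_s,\qquad Y_0=y,$$

whose semigroup we denote by $P_s$. The Jacobian $J_s=\partial Y_s/\partial y$ solves $J_s'=-U_{yy}(x,Y_s)J_s$ with $J_0=I$. Hence $\|J_s\|\le e^{-s}$.

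If $g$ is $C^1$ with bounded gradient, then $\nabla P_sg=E[J_s^T\nabla g(Y_s)]$ and $P_sg\to\int g\,d\nu_x$. For $\psi\in C_c^\infty$, reversibility and integration by parts give

$$\frac d{ds}\int\psi P_sg\,d\nu_x=-\int\nabla\psi\cdot\nabla P_sg\,d\nu_x.$$

Integrating in $s$ yields the representation of Helffer and Sjöstrand [14],

$$\operatorname{Cov}_{\nu_x}(\psi,g)=\int_0^\infty\!\!\int\nabla\psi\cdot\nabla P_sg\,d\nu_x\,ds.\tag{4.3}$$

Define the $d'\times d$ matrix

$$H(x,y)=\int_0^\infty E\big[J_s^TU_{yx}(x,Y_s)\big]\,ds.$$

Then $\|H\|\le r$. Along each Brownian path, $Y_s$ and $J_s$ depend continuously on $(x,y)$, so $H$ is continuous by dominated convergence.

Integrate by parts in $x$, and then apply (4.3) with $\psi=\partial_{x_i}f$ and $g=\partial_{x_i}U$. This gives

$$\int(\Delta_xf-\nabla U_1\cdot\nabla_xf)\,d\mu=\int(\nabla_xU-\nabla U_1)\cdot\nabla_xf\,d\mu=\int\sum_{i,l}H_{li}\,\partial_{x_i}\partial_{y_l}f\,d\mu.$$

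Interchanging $x$ and $y$ gives the corresponding identity for $\Delta_yf-\nabla U_2\cdot\nabla_yf$, with a continuous $d\times d'$ matrix $H'$ of norm at most $r$. Take $C=-(H^T+H')/2$. ∎

In (4.2) only the mixed coefficients depend on both variables. Copies of $L$ on adjacent links of a chain are therefore consistent at their common vertex. What remains of the marginal problem is the completion of a positive definite matrix at each point.

PROOF OF THEOREM 4.1. Put $\theta=\pi/2k$ and $q=r/\cos\theta<1$. Consider points $w=(w_0,\dots,w_k)$ with $w_j\in R^d$ for even $j$ and $w_j\in R^{d'}$ for odd $j$. For $1\le j\le k$ let

$$Q_j=\frac{C(w_{j-1},w_j)}{\cos\theta}\quad(j\text{ odd}),\qquad Q_j=\frac{C(w_j,w_{j-1})^T}{\cos\theta}\quad(j\text{ even}),$$

so that $\|Q_j\|\le q$. Define a symmetric block matrix $\Gamma(w)$ by $\Gamma_{jj}=I$ and

$$\Gamma_{ij}=\cos((j-i)\theta)\,Q_{i+1}Q_{i+2}\cdots Q_j,\qquad i<j.\tag{4.4}$$

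It is bounded and continuous, with $\Gamma_{j-1,j}=(\cos\theta)Q_j$ and $\Gamma_{0k}=0$.

To see that $\Gamma$ is uniformly positive definite, fix $w$ and take independent standard Gaussian vectors $g_j$. Set $\gamma_k=g_k$ and

$$\gamma_{j-1}=Q_j\gamma_j+(I-Q_jQ_j^T)^{1/2}g_{j-1}.$$

The covariance matrix $\Sigma$ of $\gamma$ has diagonal blocks $I$, and $\Sigma_{ij}=Q_{i+1}\cdots Q_j$ for $i<j$. The linear map which takes $\gamma$ to the innovations $\gamma_{j-1}-Q_j\gamma_j$ and $\gamma_k$ has norm at most $2$. The innovations have covariance at least $(1-q^2)I$, so $\Sigma\ge\frac14(1-q^2)I$. For any block vector $z$, let $z'=(z_j\cos j\theta)_j$ and $z''=(z_j\sin j\theta)_j$. The addition formula for the cosine gives

$$z^T\Gamma z=z'^T\Sigma z'+z''^T\Sigma z''\ge\tfrac14(1-q^2)|z|^2.$$

Now apply Proposition 4.2 to

$$\mathscr Lf=\operatorname{tr}(\Gamma\nabla^2f)-\sum_{j\text{ even}}\nabla U_1(w_j)\cdot\nabla_jf-\sum_{j\text{ odd}}\nabla U_2(w_j)\cdot\nabla_jf,$$

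and let $\rho$ be the resulting probability measure. The identity $\int\mathscr Lf\,d\rho=0$ extends to $C_c^\infty$ functions of just two of the blocks. To see this, multiply $f$ by a cutoff $\eta(w/R)$ and let $R\to\infty$. The drift grows at most linearly, so the integrands converge boundedly.

On functions of two neighboring blocks, $\mathscr L$ acts as the operator $L$ of (4.2). This operator satisfies the hypotheses of Proposition 4.2 because $\|C\|\le r<1$. By uniqueness and Lemma 4.3, the corresponding marginal of $\rho$ is $\mu$.

On functions of $(w_0,w_k)$, the operator $\mathscr L$ is the sum of two copies of $\Delta-\nabla U_1\cdot\nabla$, since $\Gamma_{0k}=0$. Uniqueness identifies this marginal as the product measure with density $e^{-U_1(w_0)-U_1(w_k)}$. Thus $\rho$ is the required law. ∎

COROLLARY 4.4. *Under the hypotheses of Theorem 4.1, if $(x,y)$ has law $\mu$, then for bounded measurable $\Phi,\Psi$ with values in a finite-dimensional normed space and $1\le p<\infty$,*

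$$\|\Phi(x)-E\Phi(x)\|_p\le k\|\Phi(x)-\Psi(y)\|_p.\tag{4.5}$$

*In particular, let $x$ have a density $e^{-U}$, where $U$ is $C^2$ with bounded Hessian and $\nabla^2U\ge aI$, $a>0$. Let $y=x+\sigma g$ with $g$ an independent standard Gaussian vector. Then (4.5) holds for every even $k>2/(\sigma a^{1/2})$.*

PROOF. By independence and Jensen's inequality, the left side of (4.5) is at most $\|\Phi(w_0)-\Phi(w_k)\|_p$. Apply the triangle inequality along $\Phi(w_0),\Psi(w_1),\Phi(w_2),\dots,\Phi(w_k)$.

In the second case the joint potential is $U(x)+|y-x|^2/2\sigma^2$, up to a constant. So (4.1) holds with $\alpha=a+\sigma^{-2}$, $\beta=\sigma^{-2}$ and $r=(1+a\sigma^2)^{-1/2}$. The condition on $k$ becomes $\tan(\pi/2k)<\sigma a^{1/2}$, and $\tan(\pi/2k)\le2/k$ for $k\ge2$. ∎

**5. Log-concave distributions.** Condition (4.1) may fail for two strongly interacting blocks of a log-concave vector. It does hold after conditioning on a slightly noisy copy of the vector, a device familiar from [4], [10] and [15]. A second chain then removes the conditioning.

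THEOREM 5.1. *Let $X=(X_1,\dots,X_n)$, with $X_t\in R^{d_t}$, have a density proportional to*

$$\exp\Big(-V(x)-\sum_tu_t(x_t)\Big).\tag{5.1}$$

*Suppose that each $u_t:R^{d_t}\to(-\infty,\infty]$ is convex, and that $V$ is $C^2$ with $aI\le\nabla^2V\le bI$, where $0<a\le b$. Then*

$$M(X)\le8(b/a)^{1/2}.$$

PROOF. We first reduce to smooth $u_t$ with bounded Hessians. After a change on a null set, $u_t$ is lower semicontinuous. The functions $\inf_z(u_t(z)+|x-z|^2/2\delta)$ are convex, have Lipschitz gradients, and increase to $u_t$ as $\delta\downarrow0$. Convolution with a narrow symmetric kernel makes them smooth and changes them uniformly by at most $\delta$. The corresponding laws converge by dominated convergence, and Lemma 2.1(iii) justifies the reduction.

Split the indices into nonempty sets $I$ and $J$, and let $\Phi,\Psi$ be bounded functions of $X_I,X_J$. Put $Z=X+b^{-1/2}g$, with $g$ an independent standard Gaussian vector. Given $Z=z$, the potential of $X$ is

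$$V(x)+\sum_tu_t(x_t)+\tfrac12b|x-z|^2.$$

The two diagonal blocks of its Hessian are at least $(a+b)I$. The off-diagonal block is that of $\nabla^2V-\frac12(a+b)I$, so its norm is at most $(b-a)/2$. Hence (4.1) holds with $r=\frac12<\cos(\pi/4)$, and we may take $k=2$. Apply (4.5) conditionally on $Z$ and integrate the $p$th powers to obtain

$$\|\Phi-E(\Phi\mid Z)\|_p\le2\|\Phi-\Psi\|_p.\tag{5.2}$$

Next apply the second part of Corollary 4.4 to the pair $(X,Z)$ and the functions $\Phi$ and $E(\Phi\mid Z)$. The least even $k>2(b/a)^{1/2}$ is at most $4(b/a)^{1/2}$, so

$$\|\Phi-E\Phi\|_p\le4(b/a)^{1/2}\|\Phi-E(\Phi\mid Z)\|_p.\tag{5.3}$$

Combining (5.2) and (5.3) proves the theorem. ∎

Theorems 2.2 and 5.1 give (1.2) and its converse. For a countable class of VC dimension $v$ and a common marginal, Corollary 3.2 gives

$$ED_n\le c\big((b/a)(v+1)n\big)^{1/2}$$

in every dimension.

The square root in (1.2) cannot be improved. Let $X_t=\zeta+\eta_t$, $1\le t\le n$, with independent standard normal summands, so that $b/a=n+1$. Take the single function $f=1_{(0,\infty)}$. The variable $P(X_t>0\mid\zeta)$ is uniform on $[0,1]$, so the left side of (1.2) is at least $n/4$. The expectation on the right, averaged over the signs, is at most $n^{1/2}$.

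**6. A covariance criterion.** Convexity can be replaced by a bound on the covariances of tilted measures. The filtration used below is Eldan's stochastic localization [10]. The plan of transporting an inequality along it follows Chen and Eldan [6] and Bauerschmidt and Dagallier [5]. Those papers transport variance or entropy by differential inequalities. For an arbitrary norm we use Corollary 4.4 instead.

Let $\mu$ be the law of $X=(X_1,\dots,X_n)$, and let $\xi=\xi(X)$ be a measurable statistic with values in $R^N$. For $\tau>0$ and $h\in R^N$, let $\mu_{\tau,h}$ be the probability measure proportional to

$$\exp\big(h\cdot\xi-\tfrac12\tau|\xi|^2\big)\,\mu.$$

THEOREM 6.1. *Let $T,\chi>0$. Suppose that for every $h$,*

(i) *$\operatorname{Cov}_{\mu_{\tau,h}}(\xi)\le\chi I$ for $0<\tau\le T+1/(4\chi)$, and*

(ii) *$M(\mu_{T,h})\le M_0$.*

*Then $M(\mu)\le50\cdot5^{4\chi T}M_0$.*

PROOF. Put $m=\lceil4\chi T\rceil$ and $\delta=T/m$, so that $\delta\chi\le\frac14$. Take standard Gaussian vectors $g_i$, independent of each other and of $X$, and set

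$$Y_0=0,\qquad Y_j=\sum_{i\le j}(\delta\xi+\delta^{1/2}g_i).$$

By Bayes' formula, the law of $X$ given $Y_1,\dots,Y_j$ is $\mu_{j\delta,Y_j}$.

Let $\Phi,\Psi$ be bounded functions of disjoint sets of coordinates, and put

$$\Phi_j=E(\Phi\mid Y_j),\qquad e_j=\|\Phi-\Phi_j\|_p,\qquad e=\|\Phi-\Psi\|_p.$$

The $\Phi_j$ form a martingale. Hypothesis (ii), applied conditionally, gives $e_m\le M_0e$. Since $\Phi_{m+1}-\Phi_m=E(\Phi-\Phi_m\mid Y_1,\dots,Y_{m+1})$, we also have $e_{m+1}\le2M_0e$.

Fix $0\le j\le m-1$ and condition on $Y_j$. Define

$$W=\frac{Y_{j+2}-Y_j}{2\delta}=\xi+\frac{g_{j+1}+g_{j+2}}{2\delta^{1/2}},\qquad W'=\frac{Y_{j+1}-Y_j}{\delta}=W+\frac{g_{j+1}-g_{j+2}}{2\delta^{1/2}}.$$

Thus $W'$ is $W$ plus an independent Gaussian vector of covariance $\sigma^2I$, with $\sigma^2=1/(2\delta)$. The conditional density of $W$ is smooth and positive. The Hessian of its negative logarithm at $w$ is

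$$2\delta I-4\delta^2\operatorname{Cov}_{\mu_{(j+2)\delta,\,Y_j+2\delta w}}(\xi),$$

which lies between $\delta I$ and $2\delta I$ by (i).

Now $\Phi_{j+2}$ is a function of $W$ with conditional mean $\Phi_j$, and $\Phi_{j+1}$ is a function of $W'$. Corollary 4.4 applies with $a=\delta$ and $k=4$, since $2/(\sigma a^{1/2})=2^{3/2}$. After integration over $Y_j$ it gives

$$\|\Phi_{j+2}-\Phi_j\|_p\le4\|\Phi_{j+2}-\Phi_{j+1}\|_p\le4(e_{j+2}+e_{j+1}).$$

Hence $e_j\le4e_{j+1}+5e_{j+2}$, and by induction $e_{m+1-i}\le2\cdot5^iM_0e$. Since $e_0=\|\Phi-E\Phi\|_p$ and $m\le4\chi T+1$, the theorem follows. ∎

COROLLARY 6.2. *Let $\mu$ have a density proportional to (5.1), with convex $u_t$ and with $V$ of class $C^2$ satisfying $-bI\le\nabla^2V\le bI$, $b>0$. Take $\xi(x)=x$. If $\operatorname{Cov}_{\mu_{\tau,h}}(x)\le\chi I$ for all $\tau>0$ and all $h$, then*

$$M(\mu)\le600\cdot5^{12b\chi}.$$

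PROOF. Take $T=3b$. Theorem 5.1 applies to $\mu_{T,h}$ with Hessian bounds $2b$ and $4b$, so we may take $M_0=12$. ∎

We do not claim that the exponential dependence in these two results is necessary.

**7. Lattice fields and the Ising model.** By Lemma 2.1, a bound on $M$ which is uniform in the volume passes to infinite-volume limits, and survives any grouping of the sites. Given a translation invariant field $(\phi_i)$ on $Z^\nu$, $\nu\ge2$, its *rows*

$$X_t=(\phi_{(t,j)})_{j\in Z^{\nu-1}}$$

form a stationary sequence. Theorem 3.1 and Corollary 3.2 apply to this sequence as soon as the field has a finite splitting constant.

Consider first the energy

$$\sum_{i\sim j}w(\phi_i-\phi_j)+\sum_i\big(\tfrac12a\phi_i^2+u(\phi_i)\big)$$

on a finite box, where $a>0$, $u$ is convex, and $w$ is $C^2$ with $0\le w''\le\lambda$. The lattice Laplacian has norm at most $4\nu$. So by Theorem 5.1, every weak limit of the corresponding Gibbs measures has $M\le8(1+4\nu\lambda/a)^{1/2}$.

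For discrete spins we use Theorem 6.1. Let $A$ be a symmetric matrix with nonnegative entries and zero diagonal. For $h\in R^n$, let $\pi_{A,h}$ be the law on $\{-1,1\}^n$ proportional to $\exp(\frac12x\cdot Ax+h\cdot x)$. The zero-field susceptibility is

$$\chi_0=\max_i\sum_jE_{\pi_{A,0}}(x_ix_j)\ge1.$$

THEOREM 7.1. *For every such $A$ and every $h$,*

$$M(\pi_{A,h})\le100\cdot5^{16\|A\|\chi_0}.$$

PROOF. We use two known covariance bounds. First, for $0\le s\le1$ and every field $h'$,

$$0\le\operatorname{Cov}_{\pi_{sA,h'}}(x_i,x_j)\le E_{\pi_{sA,0}}(x_ix_j)\le E_{\pi_{A,0}}(x_ix_j).\tag{7.1}$$

These are, in order, the FKG inequality, the inequality of Ding, Song and Sun [8], and Griffiths' inequality. As noted in [5], they imply $\operatorname{Cov}_{\pi_{sA,h'}}(x)\le\chi_0I$. Second, an Ising model in any field, whose interaction matrix $A'$ is positive semidefinite with $\|A'\|<1$, has covariance at most $(1-\|A'\|)^{-1}I$. This is the Poincaré inequality of Eldan, Koehler and Zeitouni [11] applied to linear functions.

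We may assume $b=\|A\|>0$. Take

$$\xi=(A+bI)^{1/2}x,\qquad T=1,\qquad\chi=4b\chi_0.$$

Since $|x|^2$ is constant, the tilt of $\pi_{A,h}$ at time $\tau$ is an Ising model with interaction $(1-\tau)A$ in some field. At $\tau=1$ it is a product measure, so $M_0=2$.

For $\tau\le1$, (7.1) gives $\operatorname{Cov}(\xi)\le2b\chi_0I$. For $1<\tau\le1+1/(4\chi)$, the interaction has norm at most $\frac1{16}$. Adding $\frac1{16}I$ leaves the measure unchanged and makes the interaction positive semidefinite with norm at most $\frac18$. The second bound then gives $\operatorname{Cov}(\xi)\le\frac{16}7bI$. In both cases $\operatorname{Cov}(\xi)\le\chi I$, and Theorem 6.1 applies. ∎

COROLLARY 7.2. *Let $X_t$ be the rows of the nearest-neighbor Ising ferromagnet on $Z^\nu$, $\nu\ge2$, in zero field and at inverse temperature $0<\beta<\beta_c$. Then $M(X)<\infty$. Consequently, for every countable class $S$ of Borel sets of rows, the constants $D_*,V_*,K_*$ vanish together, and $ED_n=O(n^{1/2})$ if $S$ has finite VC dimension. Nevertheless, for every $t\ne0$ the law of $(X_0,X_t)$ is singular with respect to the product of its marginals.*

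PROOF. The Gibbs state is the limit of the measures on boxes with free boundary conditions. For these $\|A\|\le2\nu\beta$, and by Griffiths' inequality $\chi_0$ is at most the infinite-volume susceptibility $\chi(\beta)$. The latter is finite for $\beta<\beta_c$ by Aizenman, Barsky and Fernández [2]. Theorem 7.1 and Lemma 2.1 give $M(X)<\infty$, and the results of Section 3 apply.

For the last assertion, let $e$ be a coordinate vector of $Z^{\nu-1}$ and consider

$$N^{-1}\sum_{l=1}^N\phi_{(0,le)}\phi_{(t,le)}.$$

The layers perpendicular to $e$ also have a finite splitting constant, so they form an ergodic sequence by Theorem 3.1. The average therefore converges almost surely to $E\phi_{(0,0)}\phi_{(t,0)}$, which is positive by Griffiths' inequality. If the two rows are made independent, the second moment of the same average is at most $\chi(\beta)/N$. The two laws are thus mutually singular. ∎

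In this example every coefficient of absolute regularity equals one, and yet the uniform law of large numbers is decided by Steele's combinatorial entropy, just as it is for independent observations.
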